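\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{Coding versus Replication for Optimal Delay\\ under Arbitrary Contact Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data object of unit size is encoded and spread over $n$ nodes within a storage budget $T\ge1$. A collector meets the nodes at independent exponential times, with arbitrary rates, and decodes once it has gathered one unit of data. We ask when, and by how much, coding can reduce the expected recovery delay. We prove that uncoded replication is optimal in every network if and only if the fractional part of $T$ is less than $1/2$. For every $T\ge3$, we determine exactly the largest factor by which coding can beat replication, over all network sizes, contact rates and allocations. For uniform rates, this proves the conjecture of Leong, Dimakis and Ho that a symmetric allocation is optimal, for every $T\ge3$ and $n\ge(a+1)k-1$, where $a=\floor T$ and $k=\floor{1/(a+1-T)}$. The conjecture remains open for some smaller $n$, and for most $n$ when $T\in[\frac32,2)\cup[\frac52,3)$.
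\end{abstract}

\section{Introduction}

Consider $n$ mobile nodes that hold a coded data object of unit size. Node $i$ stores an amount $x_i\ge0$, and the allocation must respect the budget $\sum_i x_i\le T$. A data collector first meets node $i$ at time $W_i$ and then reads everything stored there. The times $W_i$ are independent and exponential, with rates $\lambda_i$. With an MDS code, any one unit of data suffices for decoding, so the recovery delay is
\[
D\triangleq\min\Big\{t:\sum_{i:\,W_i\le t}x_i\ge1\Big\}.
\]
We wish to choose the allocation that minimizes $\E[D]$.

This problem is due to Leong, Dimakis and Ho \cite{delay}, one of whose aims was to learn whether coding helps at all. For uniform rates, they found the best \emph{symmetric} allocation, meaning one whose nonzero entries are all equal. They conjectured that no other allocation does better, and they proposed nonuniform rates as a further problem. Their lower bound for general allocations \cite[Lemma~1]{delay} is only about half of the best symmetric delay when $T$ and $n/T$ are large.

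\subsection{Our Contribution}

We prove a lower bound on $\E[D]$ for all allocations and all contact rates. It has three consequences.

First, for every $T\ge1$, we decide \textbf{whether coding can help}. If the fractional part of $T$ is below $1/2$, it is optimal to place whole copies on the $\floor T$ fastest nodes and to leave the rest of the budget unused. For every other budget there is a network in which coding is strictly better.

Second, for every $T\ge3$, we find \textbf{how much coding can help}. The largest gain over replication is attained by uniform rates and a symmetric allocation. For all $T\ge1$, coding raises $1/\E[D]$ by at most half the contact rate of the fastest node that replication leaves empty.

Third, for uniform rates, we prove the \textbf{symmetric allocation conjecture} for every $T\ge3$, provided that there are enough nodes to hold the best symmetric allocation for that budget. This covers the whole first case of \cite[Theorem~1]{delay} when $T\ge3$.

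We do not settle the conjecture in full. Section~\ref{sec:conclusion} lists the cases that remain.

\subsection{Other Related Work}

Most work on storage allocation maximizes the probability of recovery from one random set of nodes, either with identical nodes \cite{dsa,sardari} or with heterogeneous ones \cite{ntranos}. Service rates of evenly spread allocations are studied in \cite{peng}. Alon et al.\ \cite{alon} connected the recovery probability to fractional matchings in hypergraphs.

When $T<s$ for an integer $s$, no $s$ disjoint sets of nodes can each decode the object. Finding the largest set family with this property is the Erd\H{o}s--Kleitman problem \cite{kleitman,fk,chi}. Our optimal allocations correspond to Kleitman's extremal families, although our objective is different.

Several ingredients of our proofs are classical. Reflection after a stopping time is a standard property of exchangeable processes \cite{kallenberg}. Our use of subadditivity is modeled on renewal functions and on the functions of Gomory and Johnson \cite{gj}. Lemma~\ref{lem:compare} combines the Margulis--Russo formula \cite{russo} with a comparison in the style of Stein's method for the Beta distribution \cite{gr}. The passage to nonuniform rates uses the ``new better than used'' property of reliability theory \cite{bp}. We prove what we need of each.

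Section~\ref{sec:analysis} states the results and outlines the argument. The proofs are in the appendix.

\section{Theoretical Analysis}\label{sec:analysis}

\noindent The following notation is used throughout:
\begin{tabbing}
\quad \= $\lambda_i$ \quad \= contact rates, ordered as $\lambda_1\ge\dots\ge\lambda_n>0$, with $\lambda_{n+1}\triangleq0$\\
\> $T$ \> storage budget, $1\le T\le n$\\
\> $a,s$ \> $a=\floor T$ and $s=a+1$\\
\> $k$ \> $\floor{1/(s-T)}$, the largest integer with $s-\frac1k\le T$\\
\> $E_j$ \> $\frac1{aj}+\frac1{aj+1}+\dots+\frac1{sj-1}$, so that $E_1=\frac1a$
\end{tabbing}
Thus $k=1$ exactly when the fractional part of $T$ is below $1/2$. We also put
\[
k^*\triangleq\begin{cases}k+1&\text{if }T\in[\tfrac32,2)\cup[\tfrac52,3),\\ k&\text{otherwise.}\end{cases}
\]

\subsection{Uniform Contact Rates}

Suppose that all rates equal $\lambda$. If $j\le k$ and $n\ge sj-1$, we can store $1/j$ in each of $sj-1$ nodes. The collector then needs $j$ of these nodes, and the expected delay is $E_j/\lambda$. The next theorem is a converse.

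\begin{theorem}\label{thm:uniform}
If all rates equal $\lambda$, then every allocation satisfies $\E[D]\ge E_{k^*}/\lambda$.
\end{theorem}

For example, take $T=3.5$, $\lambda=1$ and $n\ge7$. The optimal expected delay is exactly $\frac16+\frac17\approx0.310$. Replication gives $\frac13$, and the lower bound of \cite{delay} tends to about $0.159$ as $n$ grows.

\begin{corollary}\label{cor:conj}
For uniform rates, a symmetric allocation is optimal in each of the following cases:
\begin{enumerate}
\item $T\ge3$ and $n\ge sk-1$;
\item the fractional part of $T$ is below $1/2$;
\item $n\le sk$, and $n\equiv0$ or $-1\pmod s$;
\item $n\le2a$.
\end{enumerate}
In the first two cases the optimal expected delay is $E_k/\lambda$.
\end{corollary}

Cases 1 and 4 together cover every $n$ when $T\ge3$ and the fractional part of $T$ is below $2/3$.

\subsection{Nonuniform Contact Rates}

The best uncoded allocation puts a copy on each of the nodes $1,\dots,a$. Its expected delay is $D_{\rm rep}\triangleq1/(\lambda_1+\dots+\lambda_a)$.

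\begin{theorem}\label{thm:main}
For every $n$, every budget $1\le T\le n$, all contact rates and every allocation,
\[
\frac1{\E[D]}\le\lambda_1+\dots+\lambda_a+\Big(\frac1{E_{k^*}}-a\Big)\lambda_{a+1}.
\]
\end{theorem}

The inequality between arithmetic and harmonic means gives $1/E_j-a\le\frac{j-1}{2j}$. The coefficient of $\lambda_{a+1}$ is therefore always below $1/2$, and it vanishes when $k=1$.

\begin{corollary}\label{cor:rep}
Let $T\ge1$. Uncoded replication minimizes $\E[D]$ for all $n\ge T$ and all contact rates if and only if the fractional part of $T$ is below $1/2$.
\end{corollary}

\begin{corollary}\label{cor:gain}
Let $T\ge3$. The maximum of $D_{\rm rep}/\E[D]$ over all $n$, all contact rates and all allocations is exactly $1/(aE_k)$. For $T\in[\frac32,2)\cup[\frac52,3)$, the supremum lies between $1/(aE_k)$ and $1/(aE_{k+1})$.
\end{corollary}

\subsection{Outline of the Argument}

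We change time so that the contacts are uniform on $[0,1]$, and let $\tau$ be the recovery time on this scale. Imagine that the collector starts afresh each time it decodes. It cannot decode $s$ times, which gives $\E[\tau]\ge1/s$ (Lemma~\ref{lem:restart}). In fact, $s\E[\tau]-1$ is at least the mean time during which the collector is short of the object by at most $1/(k+1)$.

Next we compare a general allocation with the symmetric one on its $sk-1$ fullest nodes (Lemma~\ref{lem:compare}). The only unfavorable term comes from recoveries that are completed by some other node. Lemma~\ref{lem:window} shows that a recovery in which more than $k$ nodes are indispensable is preceded, on average, by a period in which the collector is only slightly short. This gives the bound $E_{k+1}$.

The sharp bound $E_k$ requires more information. For $a\ge3$, and for $a=2$ with $k=1$, it comes from inequalities for the higher moments of $\tau$ (Lemma~\ref{lem:moments}). The case $a=k=1$ is handled by conditioning on the fullest node.

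\section{Conclusion}\label{sec:conclusion}

We have characterized the budgets for which coding can reduce the expected recovery delay, allowing arbitrary contact rates. For $T\ge3$ we have also found the largest possible reduction.

Two parts of the conjecture in \cite{delay} remain open. One is $T\in[\frac32,2)\cup[\frac52,3)$ with $n>sk$, where Theorem~\ref{thm:uniform} places the optimum between $E_{k+1}/\lambda$ and $E_k/\lambda$. The other is $2a<n<sk-1$ with $n\not\equiv0,-1\pmod s$, a finite set of network sizes for each budget. It would also be useful to find the optimal allocation for a given set of nonuniform rates when $k\ge2$.

\appendix[Proofs of Theorems]

Until the proof of Theorem~\ref{thm:main}, all rates equal $1$; a general uniform rate follows by scaling time. We assume $\sum_ix_i\ge1$, since otherwise $D=\infty$. Put $K=k+1$ and give node $i$ the \emph{weight} $w_i=Kx_i$. A set of nodes is \emph{winning} if its weight is at least $K$. Since $T<s-1/K$,
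\begin{equation}\label{eq:total}
\textstyle\sum_iw_i<aK+k.
\end{equation}

The arrival times $U_i=1-\ee^{-W_i}$ are independent and uniform on $[0,1]$. Let $A_p=\{i:U_i\le p\}$. Let $\tau(q)$ be the first $p$ at which $A_p$ has weight at least $q$, or $1$ if there is none. Define $\tau'(q)$ in the same way from the reversed times $1-U_i$. Write
\[
\tau=\tau(K),\qquad \sigma=\tau(k),\qquad \delta=s\,\E[\tau]-1 .
\]
Then $D=-\ln(1-\tau)$, and so
\begin{equation}\label{eq:ED}
\E[D]=\int_0^1\frac{\PP[\tau>p]}{1-p}\,dp=\sum_{j\ge1}\frac{\E[\tau^j]}{j}.
\end{equation}
We write $z_+=\max(z,0)$, and $\E[X;G]$ for the expectation of $X$ times the indicator of $G$.

\subsection*{Restarting the Collector}

Let $\mathcal F$ be a family of nonempty sets of nodes that is closed under taking supersets. Let $\tau_{\mathcal F}$ and $\tau'_{\mathcal F}$ be its forward and reversed hitting times, capped at $1$. A \emph{run} from a stopping time $\rho$ lasts until the nodes arriving after $\rho$ form a member of $\mathcal F$, or until time $1$.

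\begin{lemma}\label{lem:restart}
Given the history up to $\rho$, the length of the run has the same law as $\min(\tau'_{\mathcal F},1-\rho)$. Consequently, for any nonnegative weights:
\begin{enumerate}
\item[(a)] $\E[\tau(q+q')]\le\E[\tau(q)]+\E[\tau(q')]$ for all real $q,q'$.
\item[(b)] If $\mathcal F$ has no $r$ pairwise disjoint members, then $\E[\tau_{\mathcal F}]\ge1/r$. If $\mathcal F$ is also nonempty, the length $N$ of the shortest prefix of a uniformly random order that lies in $\mathcal F$ satisfies $\E[N]\ge(n+1)/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the history, the remaining arrival times are independent and uniform on $(\rho,1)$. Reflecting this interval proves the first claim. In particular, every run has mean length at most $\E[\tau_{\mathcal F}]$.

For (a), we may assume $q,q'>0$, and we start a run for weight $q'$ at time $\tau(q)$. For (b), $r$ successive runs must fill $[0,1]$. Finally, $\tau_{\mathcal F}$ is the $N$th order statistic of the arrival times, and $N$ is independent of the order statistics. Hence $\E[\tau_{\mathcal F}]=\E[N]/(n+1)$.
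\end{proof}

Perform $a$ successive runs for the family of winning sets, ending at times $\tau=\rho_1\le\dots\le\rho_a$. Let $L=1-\rho_a$ be the time left over. Lemma~\ref{lem:restart} and \eqref{eq:total} give
\begin{equation}\label{eq:L}
\E[L]\ge1-a\E[\tau],\qquad L\le\tau'(k),\qquad\text{and hence}\qquad \delta\ge\E[\tau-\sigma].
\end{equation}
When $L>0$, all $a$ runs are complete. Permuting these runs is a bijection on the corresponding arrival orders, and the spacings between arrivals are exchangeable and independent of the order. The run lengths are therefore exchangeable given $L$ on this event, and
\begin{equation}\label{eq:exch}
a\,\E[\tau L^j]=\E[L^j-L^{j+1}]\qquad(j\ge1).
\end{equation}

\subsection*{Higher Moments}

\begin{lemma}\label{lem:moments}
\begin{enumerate}
\item[(a)] If $k=1$ and $a\ge2$, then $\E[\tau^{j+1}]\ge(j+1)\,\E[\tau L^j]$ for all $j\ge1$.
\item[(b)] If $a\ge3$, then $k\,\E[\tau^2]\ge K\,\E[\tau L]$.
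\end{enumerate}
\end{lemma}

\begin{proof}
Take $j+1$ disjoint subintervals of $[0,1]$ with lengths $t_0,\dots,t_j$, and record the weight arriving in each. The joint law of these weights does not depend on where the intervals are placed. Let $\mu$ be the integral of this law over $\{t_i\ge0,\ \sum_i t_i\le1\}$. The measure $\mu$ is symmetric in its coordinates. Call two coordinates $X$ and $Y$, and let $Z$ be the sum of the other $j-1$. Then
\[
\mu(X+Y+Z<K)=\E[\tau^{j+1}]/(j+1)!.
\]

Suppose that an event $G$ and numbers $q,q'$ depend only on the coordinates other than $X$. Condition on the contents of the other intervals, and apply Lemma~\ref{lem:restart}(a) to the remaining nodes. This gives
\begin{equation}\label{eq:sub}
\mu(G,\,X<q+q')\le\mu(G,\,X<q)+\mu(G,\,X<q').
\end{equation}

Let $B_j(f)=\mu(Y<K,\ K\le X<K+f-Z)$, so that $B_j(0)=0$. Fix $0<f<K$, and put
\[
G=\{Y<K,\ Z<f\},\qquad \Xi(h)=\mu(G,\ X<K,\ X-Y\ge h).
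\]
Apply \eqref{eq:sub} twice to the decomposition
\[
K+f-Z=(K-Y-Z)+\min(Y+f,K)+(Y+f-K)_+ .
\]
The left side contributes $\mu(G,X<K)+B_j(f)$. The middle term on the right contributes $\mu(G,X<K)-\Xi(f)$. The last term contributes at most $\Xi(K-f)$, by exchanging $X$ and $Y$. Therefore
\begin{equation}\label{eq:Bup}
B_j(f)\le\frac{\E[\tau^{j+1}]}{(j+1)!}+\Xi(K-f)-\Xi(f).
\end{equation}

For a lower bound, place the interval of $Y$ at the left end of $[0,1]$ and that of $X$ at the right end. Place the others consecutively to the left of the interval of $X$. This shows that
\begin{equation}\label{eq:Blow}
B_j(f)\ge\frac{\E[\tau R_f^{\,j}]}{j!},\qquad\text{where } R_f=\big(\min(\tau'(K+f),\,1-\tau)-\tau'(K)\big)_+ .
\end{equation}

(a) Let $\rho=\rho_{a-1}\ge\tau$. Given the history up to $\rho$, the variable $L$ has the law of $(1-\rho-\tau'(K))_+$. The nodes arriving after $\rho$ weigh less than $K+1$, so this quantity is at most $R_1$. Hence $\E[\tau L^j]\le j!\,B_j(1)$. Since $K=2$, the two $\Xi$ terms in \eqref{eq:Bup} cancel at $f=1$.

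(b) Let $\rho=\rho_{a-2}\ge\tau$. Let $\alpha(q)$ be the length of the run for weight $q$ from $\rho$, and let $\alpha'(q)=\min(\tau'(q),1-\rho)$. Apply Lemma~\ref{lem:restart} at $\rho_{a-1}$. It shows that, given the history up to $\rho$, the variable $L$ has the law of $(1-\rho-\alpha(K)-\alpha'(K))_+$.

The nodes arriving after $\rho$ weigh less than $2K+k$. So $\alpha(K+f)+\alpha'(K+k-f)\ge1-\rho$ for $0\le f\le k$, and
\[
\big(1-\rho-\alpha(K)-\alpha'(K)\big)_+\le\big[\alpha(K+f)-\alpha(K)\big]+\big[\alpha'(K+k-f)-\alpha'(K)\big].
\]
The variables $\alpha(q)$ and $\alpha'(q)$ have the same conditional mean, and $\alpha'(K+f)-\alpha'(K)\le R_f$. Multiplying by $\tau$ and using \eqref{eq:Blow}, we obtain
\[
\E[\tau L]\le B_1(f)+B_1(k-f).
\]
Sum this over $f=0,\dots,k$ and apply \eqref{eq:Bup}. For $j=1$ we have $Z=0$, so the function $\Xi$ does not depend on $f$, and its terms cancel in the sum. The result is $K\,\E[\tau L]\le2\sum_{f=1}^kB_1(f)\le k\,\E[\tau^2]$.
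\end{proof}

\subsection*{The Time Spent Just Short of Recovery}

A node of a winning set is \emph{essential} if the set stops winning when that node is removed. Let $A=A_\tau$, let $\nu\ge1$ be its number of essential nodes, and put
\[
\eta=(\nu-k)_+/\nu .
\]
The node arriving at time $\tau$ is the \emph{pivot}. For a winning set $S$ and an essential node $i$ of $S$, the event $\{A=S,\ \text{pivot}=i,\ \tau\in dp\}$ has probability $p^{|S|-1}(1-p)^{n-|S|}dp$. Thus, given $(A,\tau)$, the pivot is uniform among the essential nodes. Given the pivot as well, the other nodes of $A$ have independent uniform arrival times in $[0,\tau]$. The same formula shows that, for every function $h\ge0$,
\begin{equation}\label{eq:count}
\E\Big[\frac{\tau\,h(A,\tau)}{\nu}\Big]\le\int_0^1\E[h(A_p,p);\ \tau\le p]\,dp .
\end{equation}

\begin{lemma}\label{lem:window}
For $j=0,1$,
\[
\E\Big[\int_\sigma^\tau p^j\,dp\ \Big|\ A,\tau\Big]\ge\frac{\tau^{j+1}\eta}{K+j}.
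\]
If $k=1$ and $h=\floor{\nu/2}$, then also $\E[\ln(\tau/\sigma)\mid A,\tau]\ge\sum_{i=h+1}^{2h}1/i$.
\end{lemma}

\begin{proof}
We may assume $\nu\ge2$. Let $A$ have weight $K+o$, where $o\ge0$. Call a subset of $A$ \emph{large} if its weight exceeds $1+o$. There are no $K$ disjoint large subsets. We have $\sigma\le(1-t)\tau$ exactly when the part of $A$ arriving after $(1-t)\tau$ is not large. Hence
\begin{equation}\label{eq:q}
\PP[\sigma\le(1-t)\tau\mid A,\tau]=\sum_{i=1}^{\nu}\binom{\nu-1}{i-1}t^{i-1}(1-t)^{\nu-i}Q_i(t).
\end{equation}
Here $Q_i(t)$ is the probability that a random set is not large, when it consists of $i$ uniformly chosen essential nodes and contains each inessential node independently with probability $t$. The function $Q_i$ is nonincreasing. For $i<\nu$, let $y_i$ be its mean under the $\mathrm{Beta}(i,\nu-i)$ law.

Choose a uniformly random probability vector indexed by the essential nodes. Attach each inessential node independently to an essential node according to this vector. This splits $A$ into $\nu$ bundles. In a uniformly random order of the bundles, the union of the first $i$ is not large with probability $y_i$.

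Apply Lemma~\ref{lem:restart}(b) to the bundles with $r=K$, conditionally on the attachment. Then apply it with $r=K+1$, after adding one extra bundle that makes every set containing it large. This gives
\[
\sum_{i<\nu}y_i\ge\frac{\nu+1}{K}-1=\frac{\nu-k}{K},\qquad
\sum_{i<\nu}\frac{\nu+1-i}{\nu+1}\,y_i\ge\frac{\nu+2}{K+1}-1=\frac{\nu-k}{K+1}.
\]

Now multiply \eqref{eq:q} by $(1-t)^j$ and integrate over $t$, for $j\in\{-1,0,1\}$. For $i<\nu$, the $i$th term is a multiple of the mean of $Q_i$ under $\mathrm{Beta}(i,\nu-i+1+j)$. That mean is at least $y_i$, since $Q_i$ is nonincreasing. The multiples are
\[
\frac1{\nu-i}\quad(j=-1),\qquad \frac1\nu\quad(j=0),\qquad\frac{\nu+1-i}{\nu(\nu+1)}\quad(j=1).
\]
This proves the first claim. If $k=1$, two disjoint sets cannot both be large, so $y_i+y_{\nu-i}\ge1$. Therefore
\[
\sum_{i<\nu}\frac{y_i}{\nu-i}\ge\frac12\sum_{i<\nu}\frac1{\max(i,\nu-i)}=\sum_{i=h+1}^{2h}\frac1i .\qedhere
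\]
\end{proof}

\subsection*{Comparison with a Symmetric Allocation}

Fix a \emph{level} $j\ge1$ and let $m=sj-1$. Adding empty nodes if necessary, assume $n\ge m$. Call the $m$ heaviest nodes the \emph{core}, and let $V_p$ count the core nodes in $A_p$. Let $\tau^*$ be the $j$th arrival time in the core. It has the $\mathrm{Beta}(j,aj)$ law, so
\[
\E[-\ln(1-\tau^*)]=E_j,\qquad\E[\tau^*]=\frac1s,\qquad\E[(\tau^*)^2]=\frac{j+1}{s(sj+1)}.
\]
Let $O$ be the event that the pivot lies outside the core, and let $r(p)\,dp=\PP[O,\ \tau\in dp]$. Put
\[
u(p)=\PP[\tau>p]-\PP[\tau^*>p],\qquad
g_c(p)=\E[(V_p-c)_+;\,\tau>p]+\E[(c-V_p)_+;\,\tau\le p].
\]
The function $u$ is a polynomial with $u(1)=0$.

\begin{lemma}\label{lem:compare}
For $c\in\{j-1,j\}$,
\begin{equation}\label{eq:stein}
(mp-c)\,u(p)+p(1-p)\,u'(p)=g_c(p)-p(1-p)\,r(p).
\end{equation}
Moreover,
\begin{equation}\label{eq:out}
\PP[O\mid A,\tau]\le\eta+(k-V_\tau)_+/\nu .
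\end{equation}
\end{lemma}

\begin{proof}
Let $r_i(p)$ be the probability that $A_p\cup\{i\}$ wins while $A_p\setminus\{i\}$ does not. This is the density of $\tau$ on the event that $i$ is the pivot. Conditioning on the other nodes gives $\E[p-\mathbf 1_{i\in A_p};\,\tau>p]=p(1-p)r_i(p)$. Summing over the core, we obtain
\[
p(1-p)\Big(-\frac{d}{dp}\PP[\tau>p]-r(p)\Big)=\E[mp-V_p;\,\tau>p]=(mp-c)\PP[\tau>p]+\E[(c-V_p)_+]-g_c(p).
\]
The same identity holds for $\tau^*$, with $r$ and $g_c$ replaced by zero. Subtracting gives \eqref{eq:stein}.

If a node outside the core is essential in $A$, then so is every core node of $A$, because it is at least as heavy. Hence at most $(\nu-V_\tau)_+\le(\nu-k)_++(k-V_\tau)_+$ essential nodes lie outside the core. This proves \eqref{eq:out}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:uniform}}

We show that $\E[D]\ge E_{k+1}$ always, and that $\E[D]\ge E_k$ if $k=1$ or $a\ge3$.

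\medskip\noindent\emph{Step 1: the bound $E_{k+1}$.}
Take level $K$ and $c=k$. Divide \eqref{eq:stein} by $1-p$ and integrate by parts. This gives
\[
aK\,(\E[D]-E_K)-K\delta=\int_0^1\frac{g_k(p)}{1-p}\,dp-\E[\tau;O].
\]
By \eqref{eq:out} and \eqref{eq:count}, the right side is at least $-\E[\tau\eta]$. By Lemma~\ref{lem:window} and \eqref{eq:L}, $\E[\tau\eta]\le K\,\E[\tau-\sigma]\le K\delta$. Hence $\E[D]\ge E_K$.

\medskip\noindent\emph{Step 2: $k=1$ and $a\ge2$.}
By \eqref{eq:ED}, Lemma~\ref{lem:moments}(a), \eqref{eq:L} and \eqref{eq:exch},
\[
\E[D]\ge\E[\tau]+\sum_{j\ge1}\E[\tau L^j]\ge\frac1a\sum_{j\ge0}\E[L^j-L^{j+1}]=\frac1a .
\]

\medskip\noindent\emph{Step 3: a reduction for $k\ge2$ and $a\ge3$.}
Take level $k$. Multiply \eqref{eq:stein} by $p$ for $c=k$, and by $p^2/(1-p)$ for $c=k-1$. Add the two identities and integrate by parts:
\begin{equation}\label{eq:two}
\int_0^1u(p)\Big(\frac{ak\,p^2}{1-p}-(k+2)p\Big)dp=\int_0^1\Big(p\,g_k(p)+\frac{p^2g_{k-1}(p)}{1-p}\Big)dp-\E[\tau^2;O].
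\end{equation}

Let $\theta=1-\tau/5$ if $k=2$ and $V_\tau\ge2$, and let $\theta=1$ otherwise. Suppose $k=2$. On the event $O\cap\{V_\tau\ge2\}$, given $A$, $\tau$ and the pivot, we have $V_p\ge2$ with probability at least $(p/\tau)^2$ for $p<\tau$. So the term containing $g_{k-1}$ is at least $\E[\tau^2(1-\theta);O]$. For $k\ge3$ this bound is trivial. By \eqref{eq:out} and \eqref{eq:count}, the right side of \eqref{eq:two} is therefore at least $-\E[\tau^2\theta\eta]$.

Since $p^2/(1-p)=1/(1-p)-1-p$, the left side of \eqref{eq:two} equals
\[
ak\,(\E[D]-E_k)-\frac{ak}{s}\,\delta-\frac{sk+2}{2}\,\E[\tau^2-(\tau^*)^2].
\]
Lemma~\ref{lem:moments}(b), \eqref{eq:exch} and \eqref{eq:L} give $ak\,\E[\tau^2]\ge K(1-a\E[\tau]-\E[\sigma^2])$. This rearranges to
\[
\E[\tau^2-(\tau^*)^2]\ge\frac{K}{sk+1}\Big(\E[\tau^2-\sigma^2]-\frac as\,\delta\Big).
\]
Put $\beta=\frac{sk+2}{sk+1}$ and $C=\frac as\big(k-\frac{\beta K}2\big)$. We have $C>0$ because $\beta\le10/9$. Combining these estimates with $\delta\ge\E[\tau-\sigma]$ yields
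\begin{equation}\label{eq:master}
ak\,(\E[D]-E_k)\ge\E\int_\sigma^\tau(C+\beta Kp)\,dp-\E[\tau^2\theta\eta].
\end{equation}

\medskip\noindent\emph{Step 4: $k\ge3$ and $a\ge3$.}
By Lemma~\ref{lem:window} and $\tau\le1$, the right side of \eqref{eq:master} is nonnegative if $\frac CK+\frac{\beta K}{K+1}\ge1$. This condition reads
\[
\frac as\Big(\frac kK-\frac12\Big)+\frac1{sk+1}\Big(\frac K{K+1}-\frac a{2s}\Big)\ge\frac1{K+1}.
\]
Both terms on the left are positive. The first alone suffices if $k\ge4$, or if $k=3$ and $s\ge5$. For $k=3$ and $s=4$, the left side is $\frac3{16}+\frac{17}{520}>\frac15$.

\medskip\noindent\emph{Step 5: $k=2$ and $a\ge3$.}
Here $m=2s-1\ge7$ and $C=\frac{(s-1)^2}{s(2s+1)}$. Put
\[
\varphi=4-3\beta-C=\frac{s^2-1}{s(2s+1)}\in\Big(0,\frac12\Big),\qquad\text{so that}\qquad\frac C{3\varphi}=\frac{s-1}{3(s+1)}\ge\frac15 .
\]
By Lemma~\ref{lem:window}, $\tau^2\eta$ is at most the conditional mean, given $(A,\tau)$, of each of $\int_\sigma^\tau3\tau\,dp$ and $\int_\sigma^\tau4p\,dp$. When $V_\tau\le1$, we average these two bounds with weights $\varphi$ and $1-\varphi$. When $V_\tau\ge2$, we use the second bound together with
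\[
4p\theta\le4p(1-p/5)\le(4-\varphi)p+\varphi(1-p)/4\qquad(p\le\tau).
\]
The last inequality follows from $\varphi\le\frac12$ and $6.4p^2-5p+1>0$. Thus
\[
\E[\tau^2\theta\eta]\le\E\int_\sigma^\tau\big((4-\varphi)p+3\varphi(1-p)\zeta_p\big)dp,\qquad
\zeta_p=\begin{cases}\frac{\tau-p}{1-p}&\text{if }V_\tau\le1,\\[2pt] \frac1{12}&\text{if }V_\tau\ge2.\end{cases}
\]
We have $C+3\beta p-(4-\varphi)p=C(1-p)$, and the event $\{\sigma\le p<\tau\}$ is determined by the history up to $p$. By \eqref{eq:master}, it suffices to show that on $\{\tau>p\}$ the mean of $\zeta_p$ given that history is at most $1/5$.

This is clear if $V_p\ge2$. Otherwise, rescale $[p,1]$ to $[0,1]$. Let $\xi$ be the first rescaled time at which a core node is present, so that $\xi=0$ if $V_p=1$. Condition on $\xi$, on the identity of that node, and on all arrivals outside the core. These determine the rescaled time $t$ at which recovery would occur without a second core node; put $t=1$ if it would never occur. Then $\zeta_p=t$ if no second core node arrives by time $t$, and $\zeta_p=\frac1{12}$ otherwise.

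Let $\bar\xi=\max(\xi,\frac1{12})$. If $t\le\bar\xi$, then $\zeta_p\le\bar\xi$. If $t>\bar\xi$, the conditional mean of $\zeta_p$ is at most
\[
\bar\xi+(t-\bar\xi)\Big(\frac{1-t}{1-\bar\xi}\Big)^{m-1}\le\bar\xi+\frac{0.4\,(1-\bar\xi)}{m},
\]
because $\max_{0\le z\le1} z(1-z)^{m-1}=\frac1m(1-\frac1m)^{m-1}\le0.4/m$ for $m\ge7$.

The last bound covers both cases and is nondecreasing in $\xi$. We may therefore take $\xi$ to be the minimum of $m$ uniform variables. Then $\E[\xi]=\frac1{2s}$ and $\E[(\frac1{12}-\xi)_+]\le\min(\frac1{12},\frac m{288})$. The mean of $\zeta_p$ is thus at most
\[
\frac{0.7}{s}+\min\Big(\frac1{12},\frac{2s-1}{288}\Big)\le\frac15 .
\]
To check this, use the second entry of the minimum for $s=4,5$ and the first for $s\ge6$.

\medskip\noindent\emph{Step 6: $k=1$ and $a=1$.}
Now $K=2$, the total weight is below $3$, and we must prove $\E[D]\ge1$. Let node $1$ be the heaviest. If $w_1\ge1$, every winning set contains node $1$, so $D\ge W_1$. Assume therefore that $w_1<1$.

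Let $\tau_0$ and $\tau_1$ be the times, capped at $1$, at which the other nodes reach weights $2$ and $2-w_1$. Lemma~\ref{lem:restart}(b) gives $\E[\tau_1]\ge\frac12$, since $2(2-w_1)>3-w_1$. Put $z=1-\tau_0$ and $\psi(t)=-\ln(1-t)-t$. Conditioning on $U_1$ gives
\begin{equation}\label{eq:link}
\PP[\tau>p]=(1-p)\PP[\tau_0>p]+p\,\PP[\tau_1>p],\qquad\text{so}\qquad\E[D]=1-\E[z]+\E[\psi(\tau_1)].
\end{equation}

Let $\Phi$ be the piecewise linear interpolation of $\Phi(0)=0.693$, $\Phi(\frac12)=0.443$ and $\Phi(1)=0.153$. We claim that
\begin{equation}\label{eq:Phi}
\E\int_\sigma^\tau\frac{1-p}{p}\,dp\ge\E[\eta\,\Phi(\tau)].
\end{equation}
The integral equals $I-\tau(1-\ee^{-I})$ with $I=\ln(\tau/\sigma)$, and this is convex and nondecreasing in $I\ge0$. By Jensen's inequality and Lemma~\ref{lem:window}, it suffices to prove
\[
I-\tau(1-\ee^{-I})\ge(1-1/\nu)\Phi(\tau)\qquad\text{for } I=\textstyle\sum_{i=h+1}^{2h}1/i,\quad h=\floor{\nu/2}.
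\]
By linearity, only $\tau=0,\frac12,1$ need to be checked. The case $\nu=1$ is trivial. For $\nu=2,3$ we have $I=\frac12$. The three left sides are then at least $0.5$, $0.303$ and $0.106$, each of which exceeds $\frac23\Phi(\tau)$. For $\nu\ge4$,
\[
\ln2-I=\int_0^1\frac{t^{2h}}{1+t}\,dt\le\int_0^1\frac{t^{2h}}{2\sqrt t}\,dt=\frac1{4h+1}\le\frac4{7\nu}.
\]
The tangent at $I=\ln2$ then bounds the left side below by $\ln2-\frac\tau2-(1-\frac\tau2)\frac4{7\nu}$, which suffices at all three points. This proves \eqref{eq:Phi}.

We next bound the left side of \eqref{eq:Phi} from above. The complement of a winning set weighs less than $1$, so $\sigma\ge1-\tau'(2)$. With \eqref{eq:link}, this gives, for almost every $p$,
\[
\PP[\sigma\le p<\tau]\le\PP[\tau>p]+\PP[\tau>1-p]-1=b(p)+b(1-p),
\]
where $b(p)=p\,(\PP[\tau_1>p]-\PP[z>p])$. So the left side of \eqref{eq:Phi} is at most
\[
\int_0^1b(p)\Big(\frac{1-p}p+\frac p{1-p}\Big)dp=\E[\Omega(\tau_1)-\Omega(z)],\qquad\Omega(t)=t-t^2+\psi(t).
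\]

For the right side, note that node $1$ is essential whenever it belongs to $A$. Hence $\eta=\PP[\text{pivot}\ne1\mid A,\tau]-\mathbf 1_{1\notin A}/\nu$. The pivot differs from node $1$ in two cases: $U_1<\tau_1$, when $\tau=\tau_1$, and $U_1>\tau_0$, when $\tau=\tau_0$. Using \eqref{eq:count} for the negative term, we obtain
\[
\E[\eta\,\Phi(\tau)]\ge\E\Big[\tau_1\Phi(\tau_1)+z\Phi(1-z)-\int_0^z\frac{v\,\Phi(1-v)}{1-v}\,dv\Big].
\]
Thus \eqref{eq:Phi} implies
\begin{equation}\label{eq:Theta}
\E[\Omega(\tau_1)-\tau_1\Phi(\tau_1)]\ge\E[\Theta(z)],\qquad\Theta(z)=\Omega(z)+z\Phi(1-z)-\int_0^z\frac{v\,\Phi(1-v)}{1-v}\,dv .
\end{equation}

For $z\le\frac12$, direct integration gives $\Theta(z)=1.153z-0.13z^2+0.267\psi(z)$. This is at least $1.153z$, since $\psi(z)\ge z^2/2$. For $z>\frac12$, the bound $\Phi\le0.7$ gives
\[
\Theta'(z)=1-\frac z2+\frac{z^2-(2z-1)\Phi(1-z)}{1-z}\ge1-\frac z2+\frac{0.21}{1-z}\ge1.17 .
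\]
So $\Theta(z)\ge1.153z$ throughout $[0,1)$.

Finally, let $F(t)=1.153\psi(t)-\Omega(t)+t\Phi(t)$. We have $F(\frac12)>0.001$. The left and right derivatives at $\frac12$ are $0.346$ and $0.306$, and $F''\ge0.84$ on both sides. With $y=t-\frac12$, it follows that
\[
F(t)-0.326\,y\ge0.001-0.02|y|+0.42y^2>0 .
\]
Since $\E[\tau_1]\ge\frac12$, we get $\E[F(\tau_1)]\ge0$. Now \eqref{eq:Theta} yields $1.153\,\E[\psi(\tau_1)]\ge1.153\,\E[z]$, and \eqref{eq:link} gives $\E[D]\ge1$. \hfill$\square$

\subsection*{The Remaining Proofs}

\begin{proof}[Proof of Corollary~\ref{cor:conj}]
In cases 1 and 2 we have $k^*=k$ and $n\ge sk-1$. Storing $1/k$ in $sk-1$ nodes attains the bound of Theorem~\ref{thm:uniform}.

In case 3, write $n=sj-1$ or $n=sj$ with $1\le j\le k$. Let $N$ be the number of nodes contacted up to recovery. Then $\E[D]=\E[\sum_{i=0}^{N-1}\frac1{n-i}]$, and this sum is increasing and convex in $N$. Lemma~\ref{lem:restart}(b) gives $\E[N]\ge(n+1)/s$. Apply Jensen's inequality to the piecewise linear interpolation of the sum. For $n=sj-1$ it gives $E_j$. For $n=sj$ it gives $E_j+\frac1{sj}-\frac1{aj}+\frac1{saj}=E_j$. This value is attained by a symmetric allocation.

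In case 4, we show that replication is optimal. If every $x_i<1$, at least two contacts are needed, so $\E[D]>2/n\ge1/a$. If some $x_i\ge1$, then by \eqref{eq:ED}, $\E[D]$ is the mean time on the uniform scale, capped at $1$, for the other nodes to form a winning set. They store less than $a$ in total, so Lemma~\ref{lem:restart}(b) bounds this mean below by $1/a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n=a$, the claim follows from $D\ge\min_iW_i$. Otherwise put $\lambda=\lambda_{a+1}$ and $\kappa=\sum_{i\le a}(\lambda_i-\lambda)$. Let $D_0$ be the delay of the same allocation under independent exponential times $W_i^0$ of rate $\lambda$.

Couple the two systems so that $W_i\ge W_i^0$ for $i>a$, and $W_i=\min(W_i^0,Z_i)$ for $i\le a$. Here the $Z_i$ are further independent exponential variables with rates $\lambda_i-\lambda$, and rate zero means $Z_i=\infty$. Then $Z=\min_iZ_i$ has rate $\kappa$, and
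\[
D\ge M\triangleq\min(D_0,Z).
\]
By independence, $\PP[Z<D_0]=\kappa\,\E[M]$. On the event $Z<D_0$, the uncontacted nodes of the uniform system have fresh exponential times, and the nodes already contacted can only help. So $D_0-Z$ has conditional mean at most $\E[D_0]$. Therefore
\[
\E[D_0]\le\E[M]+\kappa\,\E[M]\,\E[D_0].
\]
Together with Theorem~\ref{thm:uniform}, this gives
\[
\frac1{\E[D]}\le\frac1{\E[M]}\le\kappa+\frac1{\E[D_0]}\le\kappa+\frac{\lambda}{E_{k^*}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:rep} and \ref{cor:gain}]
We have $a\lambda_{a+1}\le\lambda_1+\dots+\lambda_a$ and $1/E_{k^*}\ge a$. So Theorem~\ref{thm:main} gives $D_{\rm rep}/\E[D]\le1/(aE_{k^*})$. With uniform rates and $n\ge sk-1$, storing $1/k$ in $sk-1$ nodes achieves the ratio $1/(aE_k)$. Finally, $aE_1=1$, while $aE_k<1$ for $k\ge2$.
\end{proof}

\end{document}
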